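\documentclass[letterpaper,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Beta}{\mathrm{B}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\var}{Var}

\title{Short Proofs of the Two-Moment Inequality\\
and the Gaussian Limit of Its Entropy Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0<r<1$ and $p<(1-r)/r<q$, the two-moment inequality of Reeves bounds the integral of the $r$-th power of a nonnegative function on a subset of $\reals^n$ by its moments of orders $np$ and $nq$. We prove it, with the same constant and in every dimension, by one application of H\"older's inequality and one substitution. The argument is a compressed form of Hardy's proof of Carlson's inequality, and it needs no optimization and no reduction to one dimension. We also give a new and much shorter proof that, for fixed $0<r<1$, the optimal gap in the resulting R\'enyi entropy bound for a standard Gaussian vector tends to the lognormal gap as the dimension grows.
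\end{abstract}

\section{Introduction}

The entropy of a distribution is often hard to compute when its moments are not, so it is useful to bound the first by the second. The standard example is the bound on differential entropy by variance \cite{cover}. For R\'enyi entropy, sharp bounds involving a single moment were obtained by Lutwak, Yang, and Zhang \cite{lyz}.

Reeves \cite{reeves} showed that a second, freely chosen moment can improve such bounds considerably for orders below one, and that it also leads to bounds on mutual information. Both applications rest on one integral inequality, which we take to be the main theorem of that paper.

This inequality belongs to an older line of work in analysis. Carlson \cite{carlson} proved the first case, and Hardy \cite{hardy} reproved it by applying the Cauchy--Schwarz inequality with a two-term weight. Levin \cite{levin} found the sharp constants for general exponents on the half-line. Sharp multidimensional versions are given in \cite{bbpp,bpp}, and the subject is surveyed in \cite{book}. Recently, Pagliarin and Simonov \cite{ps} treated homogeneous weights on convex cones by an entropy method. Lauren\c{c}ot \cite{laurencot} found an exact remainder in Carlson's case, using a weight fitted to the moments of the function.

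\subsection{Overview of results}

The main result (Proposition~\ref{prop:main}) is the two-moment inequality in the full form of \cite[Propositions~2 and~3]{reeves}. For $0<r<1$, $p<(1-r)/r<q$, and measurable $f\ge0$ on $S\subseteq\reals^n$, it reads
\[
\|f\|_r\le C\,[\mu_{np}(f)]^{\lambda}\,[\mu_{nq}(f)]^{1-\lambda},
\]
where $\mu_s$ is the $s$-th moment and $C$ and $\lambda$ are explicit. The statements in this note are known, and the contribution lies in the proofs.

\begin{itemize}
\item \textit{One inequality:} The proof in \cite{reeves} applies H\"older's inequality on the half-line and optimizes a parameter. It then reaches $\reals^n$ through polar coordinates, a spherical average of $f$, a second use of H\"older's inequality, and a comparison of moments. The sharp constant in \cite{ps} comes from a tangent-line inequality, an optimization over dilations, and three beta integrals. Here H\"older's inequality is used once, directly on $\reals^n$, and there is one integral to evaluate.

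\item \textit{One identity for the gap:} The only long proof in \cite{reeves} is that of the Gaussian limit (Proposition~\ref{prop:limit} below). It uses the convexity of Binet's remainder, a cited inequality for the beta function, a rational lower bound for $x\log x$, and a separate analysis near $\lambda=1$. We replace these by the error formula for linear interpolation, which writes each finite Gaussian gap as a lognormal gap plus two explicit corrections.
\end{itemize}

The two simplifications differ in kind. The second is, to our knowledge, a new argument. The first removes steps from Hardy's method but remains that method: the two-term weight is his, and in the form needed here it appears in \cite{reeves}. We claim no priority for the individual shortcuts, and we make no step-by-step comparison with \cite{levin,bbpp,bpp}, which cover more general exponents.

Section~\ref{sec:moment} proves the inequality. Section~\ref{sec:entropy} treats R\'enyi entropy and the gap, and Section~\ref{sec:mi} recovers the two-moment bound on mutual information. No result of \cite{reeves} is used in the proofs.

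\section{Moment Inequalities}\label{sec:moment}

Let $S\subseteq\reals^n$ and $f:S\to[0,\infty]$ be Lebesgue measurable, and write
\[
\|f\|_r=\Big(\int_S f^r\,\dd x\Big)^{1/r},\quad
\mu_s(f)=\int_S\|x\|^s f(x)\,\dd x,
\]
where $\|x\|$ is the Euclidean norm. The set $S$ enters through $\cone(S)=\{tx:t>0,\ x\in S\}$ and the volume\footnote{We may assume that $\cone(S)$ is measurable. Deleting a null set makes $S$, and hence its cone, $\sigma$-compact. This changes no integral and does not increase $\omega(S)$, read as an outer measure.}
\[
\omega(S)=\vol\{x\in\cone(S):\|x\|\le1\}.
\]

Throughout, $0<r<1$, $m=r/(1-r)$, and $p<1/m<q$. Put
\[
\lambda=\frac{q-1/m}{q-p},\qquad a=m\lambda,\qquad b=m(1-\lambda).
\]
Then $a$ and $b$ are positive, and
\begin{equation}\label{eq:ab}
a+b=m,\qquad ap+bq=1.
\end{equation}
With $\Beta(a,b)=\int_0^1u^{a-1}(1-u)^{b-1}\,\dd u$, the constant of \cite{reeves} is
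\begin{equation}\label{eq:psi}
\psi_r(p,q)=\frac{\Beta(a,b)}{(q-p)\,\lambda^{a}(1-\lambda)^{b}}.
\end{equation}

\begin{prop}\label{prop:main}
If $0<r<1$ and $p<1/r-1<q$, then every nonnegative measurable $f$ on $S\subseteq\reals^n$ satisfies
\[
\|f\|_r\le[\omega(S)\,\psi_r(p,q)]^{\frac{1-r}{r}}\,
[\mu_{np}(f)]^{\lambda}[\mu_{nq}(f)]^{1-\lambda}.
\]
\end{prop}

\begin{proof}
Unless $f=0$ almost everywhere, $\omega(S)$ and both moments are positive, and we may assume the moments are finite. Set
\[
w(t)=\alpha t^p+\beta t^q,\quad
\alpha=\frac{\lambda}{\mu_{np}(f)},\quad
\beta=\frac{1-\lambda}{\mu_{nq}(f)},
\]
so that $\int_S f(x)\,w(\|x\|^n)\,\dd x=1$. Then
\begin{align*}
\|f\|_r^m
&\overset{(a)}{\le}\int_{\cone(S)}w(\|x\|^n)^{-m}\,\dd x\\
&\overset{(b)}{=}\omega(S)\int_0^\infty w(t)^{-m}\,\dd t\\
&\overset{(c)}{=}\frac{\omega(S)\,\Beta(a,b)}{(q-p)\,\alpha^a\beta^b}.
\end{align*}
Step (a) is H\"older's inequality for $f^r=(fw)^r(w^{-m})^{1-r}$. Step (b) holds because, by scaling, the part of the cone where $\|x\|^n\le t$ has volume $\omega(S)\,t$. Step (c) is the substitution $u=\alpha t^p/w(t)$, which maps $(0,\infty)$ onto $(0,1)$ and, by \eqref{eq:ab}, satisfies
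\[
w^{-m}\,t=\frac{u^a(1-u)^b}{\alpha^a\beta^b},\qquad
\frac{\dd t}{t}=\frac{-\,\dd u}{(q-p)\,u(1-u)}.
\]
Inserting $\alpha$ and $\beta$ and taking $m$-th roots gives the claim.
\end{proof}

The substitution in (c) is valid for all $\alpha,\beta>0$. In particular,
\begin{equation}\label{eq:psi_int}
\psi_r(p,q)=\int_0^\infty\big(\lambda t^p+(1-\lambda)t^q\big)^{-m}\,\dd t.
\end{equation}
It also shows that the constant is sharp when $S$ is a cone of positive measure. Take $f=(\lambda\|x\|^{np}+(1-\lambda)\|x\|^{nq})^{-m-1}$. Since the beta distribution with parameters $(a,b)$ has mean $\lambda$, the three integrals $\|f\|_r^r$, $\mu_{np}(f)$, and $\mu_{nq}(f)$ all equal $\omega(S)\psi_r(p,q)$, and equality holds.

\section{R\'enyi Entropy Bounds}\label{sec:entropy}

Suppose that $X$ has density $f$ on $\reals^n$, and let $S=\{f>0\}$. Its R\'enyi entropy of order $r$ is $h_r(X)=m\log\|f\|_r$. Write $\Lambda(s)=\log\E\|X\|^{ns}$. Taking logarithms in Proposition~\ref{prop:main} gives \cite[Proposition~4]{reeves}.

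\begin{prop}\label{prop:entropy}
If $0<r<1$ and $p<1/r-1<q$, then
\[
h_r(X)\le\log\omega(S)+\log\psi_r(p,q)+a\Lambda(p)+b\Lambda(q).
\]
\end{prop}

When $h_r(X)$ is finite, let $\Delta_r(X;p,q)\ge0$ be the right side minus the left side. The optimal gap $\Delta_r(X)$ is its infimum over all $p<1/m<q$.

\subsection{An identity for the gap}

Describe the pair $(p,q)$ by the positive numbers
\[
\gamma=1/m-p,\qquad \delta=q-1/m,
\]
so that $\lambda=\delta/(\gamma+\delta)$. Let $c_r=\frac12\log2\pi-\frac{m+1}{2}\log r$, which is the R\'enyi entropy of $\mathcal N(0,1)$, and define the continuous function
\[
G(\gamma,\delta)=\log\psi_r\big(\tfrac1m-\gamma,\tfrac1m+\delta\big)+\tfrac m2\gamma\delta-c_r.
\]

Assume that $\Lambda$ has a continuous positive second derivative on $[p,q]$, as it will in both examples. The error formula for linear interpolation at the point $1/m=\lambda p+(1-\lambda)q$ gives some $\xi\in(p,q)$ with
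\[
a\Lambda(p)+b\Lambda(q)=m\Lambda(\tfrac1m)+\tfrac m2\sigma^2\gamma\delta,
\quad \sigma^2=\Lambda''(\xi).
\]
Multiplying $(\gamma,\delta)$ by $\sigma$ leaves $\lambda$ unchanged, and so divides \eqref{eq:psi} by $\sigma$. Hence
\begin{equation}\label{eq:gap}
\Delta_r(X;p,q)=G(\sigma\gamma,\sigma\delta)+\log\sigma+K(X),
\end{equation}
where
\[
K(X)=c_r+\log\omega(S)+m\Lambda(\tfrac1m)-h_r(X)
\]
does not depend on $(p,q)$.

\subsection{The lognormal distribution}

Let $Z=e^W$ with $W\sim\mathcal N(\nu,\sigma^2)$ and $\sigma>0$. Here $\omega(S)=1$, and Gaussian integration gives
\[
\Lambda(s)=\nu s+\frac{\sigma^2s^2}{2},\quad
h_r(Z)=\nu+\frac{\sigma^2}{2m}+\log\sigma+c_r.
\]
Thus $\Lambda''\equiv\sigma^2$ and $K(Z)=-\log\sigma$, and \eqref{eq:gap} becomes $\Delta_r(Z;p,q)=G(\sigma\gamma,\sigma\delta)$. For all $\nu$ and $\sigma$, therefore,
\begin{equation}\label{eq:lognormal}
\Delta_r(Z)=G_*:=\inf_{\gamma,\delta>0}G(\gamma,\delta)\in[0,\infty).
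\end{equation}
The value of $G_*$ is computed in \cite{reeves}. We need neither this value nor the minimizer.

\subsection{The multivariate Gaussian distribution}

For a standard Gaussian vector in high dimension, $\Lambda''$ is nearly constant on the intervals $[p,q]$ that matter, so \eqref{eq:gap} is close to its lognormal form. This leads to \cite[Proposition~6]{reeves}. The proof is in Appendix~\ref{app:limit}.

\begin{prop}\label{prop:limit}
Fix $0<r<1$. If $Y_n\sim\mathcal N(0,I_n)$ and $Z$ is lognormal, then
\[
\lim_{n\to\infty}\Delta_r(Y_n)=\Delta_r(Z).
\]
\end{prop}

\section{Mutual Information Bounds}\label{sec:mi}

For completeness we derive \cite[Proposition~9]{reeves}. The reduction to Proposition~\ref{prop:main} is Reeves's.

Suppose that $Y$ has a conditional density $f(y|x)$ on $\reals^n$ given $X=x$. Let $f(y)=\E f(y|X)$ and $S_Y=\{y:f(y)>0\}$. On $S_Y$ put $v(y)=\var(f(y|X))$, and let $V_s=\mu_s(v)$. Finally, let $\kappa=\sup_{u>0}u^{-1/2}\log(1+u)$.

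\begin{prop}\label{prop:mi}
If $p<1<q$ and $\lambda=(q-1)/(q-p)$, then
\[
I(X;Y)\le\kappa\sqrt{\frac{\pi\,\omega(S_Y)\,V_{np}^{\lambda}V_{nq}^{1-\lambda}}
{(q-p)\,\lambda^{\lambda}(1-\lambda)^{1-\lambda}\sin(\pi\lambda)}}.
\]
\end{prop}

\begin{proof}
For almost every $y\in S_Y$, the ratio $R=f(y|X)/f(y)$ has mean one. Jensen's inequality under the law tilted by $R$ gives
\[
\E[R\log R]\le\log\E[R^2]
=\log\Big(1+\frac{v(y)}{f(y)^2}\Big)\le\frac{\kappa\sqrt{v(y)}}{f(y)}.
\]
Integrating against $f(y)$ yields $I(X;Y)\le\kappa\|v\|_{1/2}^{1/2}$. Now apply Proposition~\ref{prop:main} to $v$ with $r=1/2$, and use $\Beta(\lambda,1-\lambda)=\pi/\sin(\pi\lambda)$.
\end{proof}

\section{Conclusion}

Once the weight is normalized by the moments of $f$, the two-moment inequality takes a single use of H\"older's inequality. The dimension enters only through the volume of a sector of a ball. The lognormal distribution governs the Gaussian limit because its log-moment function is exactly quadratic, which makes the corrections in \eqref{eq:gap} cancel.

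\appendices

\section{The Gamma Function}\label{app:gamma}

Appendix~\ref{app:limit} uses two textbook facts \cite[Chapter~1]{andrews}. The first is Stirling's formula: as $z\to\infty$,
\begin{equation}\label{eq:stirling}
\log\Gamma(z)=(z-\tfrac12)\log z-z+\tfrac12\log2\pi+o(1).
\end{equation}
The second is the series $(\log\Gamma)''(z)=\sum_{j\ge0}(z+j)^{-2}$. Comparing it with an integral gives
\begin{equation}\label{eq:trigamma}
\frac1z\le(\log\Gamma)''(z)\le\frac1z+\frac1{z^2},\qquad z>0.
\end{equation}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Put $z=n/2$ and $\sigma_n=\sqrt{rz}$. For $Y_n$ we have $\omega(S)=\pi^z/(z\Gamma(z))$, $h_r(Y_n)=nc_r$, and
\[
\Lambda(s)=zs\log2+\log\Gamma(z(1+s))-\log\Gamma(z)
\]
for $s>-1$. For $s\le-1$ the moment is infinite. Since $1+1/m=1/r$ and $m/r=m+1$, formula \eqref{eq:stirling} gives
\begin{align*}
K(Y_n)&=c_r+m\log\Gamma(z/r)-(m+1)\log\Gamma(z)\\
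&\quad+(m+1)z\log r-\log z\\
&=-\log\sigma_n+\epsilon_n,
\end{align*}
where $\epsilon_n\to0$. So for $p>-1$, identity \eqref{eq:gap} reads
\begin{equation}\label{eq:gapn}
\Delta_r(Y_n;p,q)=G(\sigma\gamma,\sigma\delta)+\log\frac{\sigma}{\sigma_n}+\epsilon_n.
\end{equation}
Here $\sigma^2=\Lambda''(\xi)$ with $p<\xi<q$. By \eqref{eq:trigamma} and $r(1+q)=1+r\delta$,
\begin{equation}\label{eq:sigma}
\frac1{1+r\delta}\le\frac1{r(1+\xi)}\le\frac{\sigma^2}{\sigma_n^2}
\le\frac1{r(1+\xi)}+\frac1{rz(1+\xi)^2}.
\end{equation}

\textit{Upper bound.} Fix $\gamma_0,\delta_0>0$ and take $(\gamma,\delta)=(\gamma_0,\delta_0)/\sigma_n$. Then $p,\xi\to1/m$, so $\sigma/\sigma_n\to1$ by \eqref{eq:sigma}, and \eqref{eq:gapn} tends to $G(\gamma_0,\delta_0)$. Hence $\limsup_n\Delta_r(Y_n)\le G_*$.

\textit{Lower bound.} Since $t^q\le t^p$ on $(0,1)$, formula \eqref{eq:psi_int} gives $\psi_r(p,q)\ge\int_0^1t^{-mp}\,\dd t=1/(m\gamma)$. Together with $m\gamma\delta/2\ge\log(m\gamma\delta/2)$, this shows that
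\begin{equation}\label{eq:Glow}
G(\gamma,\delta)\ge\log(\delta/2)-c_r\quad\text{for all }\gamma,\delta>0.
\end{equation}
Choose $(\gamma_n,\delta_n)$ whose gap $D_n$ is within $1/n$ of $\Delta_r(Y_n)$. The numbers $D_n$ are bounded by the first part, so $p>-1$ and \eqref{eq:gapn} applies. By \eqref{eq:Glow} and \eqref{eq:sigma},
\[
D_n\ge\log\frac{\sigma^2\delta_n}{2\sigma_n}-c_r+\epsilon_n
\ge\log\frac{\sigma_n\delta_n}{2(1+r\delta_n)}-c_r+\epsilon_n.
\]
As $\sigma_n\to\infty$, this forces $\delta_n\to0$. Now use $G\ge G_*$ in \eqref{eq:gapn}, again with \eqref{eq:sigma}:
\[
D_n\ge G_*-\tfrac12\log(1+r\delta_n)+\epsilon_n\longrightarrow G_*.
\]
Thus $\Delta_r(Y_n)\to G_*$, which equals $\Delta_r(Z)$ by \eqref{eq:lognormal}. \hfill$\square$

\end{document}
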